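# Exact Planning of Three Beams among Weighted Regions Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the extension of the optimal penetration problem from one ray to several parallel beams with adjustable fluence. The doses of the beams add, without attenuation or scatter, and must obey exact bounds on weighted polygonal regions. For every fixed number $k\ge 3$ of beams, we prove that feasibility is undecidable, whether the directions are prescribed or free. This holds in the plane with one target region and a bounded number of vertices, and it carries over to 3-D. The optimal cost cannot be approximated by any algorithm, and for one fixed instance it is an uncomputable real number. For prescribed directions in the plane, we show that both the third beam and the exactness of the bounds are needed. With two beams, feasibility is decidable and the optimum can be approximated. With any number of beams, a finite linear program suffices if the dose bounds may be violated by $\epsilon>0$.

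## 1 Introduction

The subject of this paper is the following *multiple beam problem*. We are given interior-disjoint simple polygons $R_1,\dots,R_m$ with $n$ vertices in all. Each region $R_i$ has a weight $w_i\ge0$ and dose bounds $0\le \ell_i\le u_i$. All data are rational, except that $u_i$ may be $\infty$.

A *beam* is a family of parallel lines $\pi(p)=t$, where $\pi$ is a nonzero linear form, together with a measurable *fluence* $g:\mathbb R\to[0,\infty)$. A *plan* consists of $k$ beams. Its dose and its cost are

$$D(p)=\sum_{j=1}^k g_j(\pi_j(p)),\qquad \mathrm{cost}=\sum_{i=1}^m w_i\int_{R_i}D .$$

The plan is *feasible* if $\ell_i\le D\le u_i$ almost everywhere (a.e.) on each $R_i$. We write OPT for the infimum of the costs of feasible plans, with $\mathrm{OPT}=\infty$ if there are none.

The problem has two versions. In version B1, $k$ distinct rational directions are prescribed. In version B2, only $k$ is fixed and the directions are to be chosen as well. A *step plan* is a plan with rational forms whose fluences are step functions with finitely many rational breakpoints and rational values.

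The problem is an idealized form of radiation treatment planning: a target must receive enough dose, and each organ tolerates only so much. Chen, Daescu, Hu, Wu and Xu [3] studied the choice of a single ray $L$ through the target that minimizes the weighted length $S(L)=\sum_i w_i\,|L\cap R_i|$. By Fubini's theorem, the cost above is the integral of $S(L)$ against the fluences. They reduced their problem to polynomially many finite-dimensional optimization problems, without discretizing the space of rays. They presented this as a step toward the general problem with several beams and dose constraints. Chen, Hu and Xu [4] went on to single beams of positive width, and Vigneron [14] gave a fully polynomial approximation scheme for the optimal ray in any fixed dimension.

For several beams, the usual method is to divide each beam into finitely many strips and solve a finite problem, as in the work of Censor, Altschuler and Powlis [2]. Continuous models have been used to estimate how many beams are useful [1], and sums of the form $D$ are studied in approximation theory as sums of ridge functions [12]. Discretization was criticized in [3] because it need not find a true optimum. This leaves a basic question: does any algorithm solve the multiple beam problem itself, or at least approach its optimum with a guarantee?

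Some known results are related in spirit. Reconstructing a lattice set from its X-rays is polynomial for two directions and NP-complete for three [7], and three-way transportation problems can express all bounded linear programs [5]. These problems are finite, hence decidable. Ray tracing is undecidable in certain 3-D optical systems [13], where a ray computes by being reflected or refracted. Our rays are straight, and B1 is a convex problem in the plane. We know of no earlier undecidability result for it.

We answer the question as follows.

- **Three or more beams (Theorem 1).** For each fixed $k\ge3$, feasibility is undecidable in both B1 and B2, even with one target and a bounded number of vertices. No algorithm approximates OPT, even when it is given a feasible plan. The number of strips needed by a feasible step plan has no computable bound, and there is a single instance whose optimum is uncomputable. Section 3 transfers the undecidability and uncomputability to 3-D, for free directions or prescribed coplanar ones.
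- **Relaxed dose bounds (Theorem 2).** Consider planar B1 with any number of beams, and allow the bounds to be violated by $\epsilon$ times the largest lower bound. Then a uniform discretization of size $2^{\mathrm{poly}(B)/\epsilon}$ suffices, where $B$ is the input length. The regions are not shrunk.
- **Two beams (Theorem 3).** For planar B1 with $k=2$, exact feasibility is decidable. For a feasible instance, one can compute a feasible step plan whose cost is arbitrarily close to OPT.

Thus, for prescribed directions in the plane, undecidability begins at exactly three beams. It is a property of the exact model, and disappears with any positive dose tolerance.

## 2 The Case of Three or More Beams

The reduction has two parts. We first simulate a counter machine by linear equations between measures on an interval. We then build regions that force the fluences of three beams to solve those equations.

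### 2.1 A Measure Approach

In this section, a *measure* is a nonnegative Borel measure on $(0,1]$ of total mass at most 1. Let $\delta_c$ be the unit atom at $c$, and let $H_q\mu$ be the image of $\mu$ under $x\mapsto x/q$. A *system* is a finite set of equations between unknown measures, each of one of the forms

$$\mu=\delta_c\quad(c\in(0,1]\text{ rational}),\qquad \nu=H_q\mu\quad(q\in\{1,2,3\}),\qquad \lambda=\mu+\nu .$$

A solution is *finite* if each of its measures consists of finitely many atoms, with rational positions and masses.

The equation $\zeta=\zeta+\zeta$ defines the zero measure. A longer linear equation with positive integer coefficients can be written in these forms by naming its terms and partial sums. This only adds the requirement that its two sides have mass at most 1.

We may also replace each occurrence of an unknown $\mu$ by a fresh copy $\mu'$, adding the equation $\mu'=H_1\mu$. This gives the following normal form.

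**Observation 1** *We may assume that the unknowns in each equation are distinct, that no two unknowns occur together in two equations, and that each unknown occurs in at most one equation of the form $\mu=\delta_c$.*

The *profile* of $\mu$ is $F_\mu(t)=\mu(\{x:x>t\})$, for $t>0$. It vanishes for $t\ge1$. Every nonincreasing function from $(0,1)$ to $[0,1]$ agrees a.e. with the profile of exactly one measure. Profiles add when measures add, and the profile of $H_q\mu$ is $F_\mu(qt)$.

Dose bounds are inequalities on open sets. The next lemma shows how two such inequalities, meeting along an edge, give an equation.

**Lemma 1** *Let $f,h$ be measurable real functions on $(0,1)$. Suppose that $f(s)\ge h(t)$ for a.e. pair $s<t$, and $f(s)\le h(t)$ for a.e. pair $s>t$. Then $f$ and $h$ agree a.e. with the same nonincreasing function.*

**Proof.** By Fubini's theorem, there is a set of full measure of values $s$ for which the inequalities hold for a.e. $t$. If $s<s'$ are in this set, some $t$ between them gives $f(s)\ge h(t)\ge f(s')$. Hence $f$ agrees a.e. with a nonincreasing function $F$. For a.e. $t$ we then have $F(t-)\ge h(t)\ge F(t+)$, and $F$ is continuous outside a countable set. ∎

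### 2.2 Simulating a Counter Machine

A *two-counter machine* has finitely many instructions, of four kinds:

- increment a counter and move to a given instruction;
- test a counter, taking one transition if it is zero, and otherwise decrementing it and taking another;
- accept;
- reject.

On input $a\ge0$, the counters start at $(a,0)$. We assume that no transition enters the first instruction $s_0$.

Minsky [10] showed that such machines simulate Turing machines, under a computable encoding of the input. We can therefore fix one machine whose set Rej of rejected inputs is $\Sigma^0_1$-complete and is recursively inseparable from its set Acc of accepted inputs. The latter means that no decidable set contains Acc and avoids Rej.

We name the counters 2 and 3, and represent the counter values $(a,b)$ by the point $2^{-a}3^{-b}$. For $P\subseteq\{2,3\}$, let $G_P$ be the set of products $\prod_{q\in P}q^{-e_q}$ with integers $e_q\ge0$. A zero test is then a test of membership in $G_{\{2\}}$ or $G_{\{3\}}$.

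We perform this test by a side computation that must end at the point 1. The idea of replacing zero tests by side computations comes from the undecidability proof for linear logic by Lincoln, Mitchell, Scedrov and Shankar [9]. Narendran [11] proved a related undecidability result for linear equations over polynomials with nonnegative integer coefficients.

**Lemma 2** *Consider the equations*

$$\tau+\sum_{q\in P}\rho_q=\sigma+2\sum_{q\in P}H_q\rho_q,\qquad \sigma+\sigma'=\delta_1. \tag{1}$$

*In every solution, $\tau$ is concentrated on $G_P$. Conversely, every $\tau$ of mass at most $1/2$ concentrated on $G_P$ extends to a solution in which all sides have mass at most 1. The extension is finite if $\tau$ is.*

**Proof.** Let $\lambda$ be the left side of the first equation, and let $E_i=(2^{-i},1]\setminus G_P$. The measure $\sigma$ is concentrated at $1\in G_P$. If $x\in(0,1]$, $q\in P$ and $x/q\in E_{i+1}$, then $x\in E_i$. Therefore $\lambda(E_{i+1})\le2\lambda(E_i)$. Since $E_0$ is empty, $\lambda(E_i)=0$ for all $i$.

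For the converse, take $x\in G_P$ and a chain $x=x_0,x_1,\dots,x_e=1$ with $x_i=q_ix_{i-1}$ and $q_i\in P$. Put

$$\tau=\delta_x,\qquad \rho_q=\sum_{i:\,q_i=q}2^{-i}\delta_{x_i},\qquad \sigma=2^{-e}\delta_1 .$$

Both sides of the first equation equal $\sum_{i=0}^e2^{-i}\delta_{x_i}$, which has mass less than 2. Combine these identities linearly over the atoms of the given $\tau$, and set $\sigma'=\delta_1-\sigma$. ∎

The *machine system* has an unknown $\alpha$, an unknown $\mu_s$ for each instruction $s$, and an unknown $\tau_e$ for each transition $e$. Its equations are as follows.

1. $3\mu_{s_0}=\alpha$, and $3\mu_s=\sum_{e\text{ enters }s}\tau_e$ for $s\ne s_0$.
2. If $s$ increments counter $q$ and has transition $e$, then $\tau_e=H_q\mu_s$.
3. If $s$ tests counter $q$, with zero transition $e$ and decrementing transition $e'$, then $\mu_s=\tau_e+H_q\tau_{e'}$. Two copies of (1) require $\tau_e$ to be concentrated on $G_{\{2,3\}\setminus\{q\}}$ and $\tau_{e'}$ on $G_{\{2,3\}}$.
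4. If $s$ rejects, then $\mu_s=0$.

**Lemma 3** *Let $\alpha$ be a measure concentrated on $\{2^{-a}:a\ge0\}$, and call $a$ active if $\alpha(\{2^{-a}\})>0$.*

*(a) If the run on an active input visits instruction $s$ with its counters represented by $x$, then $\mu_s(\{x\})>0$ in every solution extending $\alpha$.*

*(b) The measure $\alpha$ extends to a solution if and only if no active input is rejected. If $\alpha$ is finite and all active inputs are accepted, it extends to a finite solution.*

**Proof.** (a) We use induction along the run. The start and the increments are immediate. At a test of counter $q$,

$$\mu_s(\{x\})=\tau_e(\{x\})+\tau_{e'}(\{qx\}).$$

If the counter is zero, then $qx\notin G_{\{2,3\}}$ and the second term vanishes. Otherwise $x\notin G_{\{2,3\}\setminus\{q\}}$ and the first term vanishes. In both cases, positive mass follows the correct transition.

(b) A rejected active input contradicts (a) and the fourth rule. Now let $a\notin\mathrm{Rej}$, and let $(s_t,x_t)$, $t=0,1,\dots$, be its finite or infinite run. For $\alpha=\delta_{x_0}$, put

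$$\mu_s=\sum_{t:\,s_t=s}3^{-t-1}\delta_{x_t},\qquad \tau_e=\sum_{t:\text{ step }t\text{ uses }e}3^{-t-1}\delta_{x_{t+1}} .$$

These measures satisfy the four rules. Each $\tau_e$ has mass at most $1/2$, so Lemma 2 supplies the auxiliary unknowns. Every side of every equation has mass at most 1.

There is also a solution for $\alpha=0$, with all $\mu_s$ and $\tau_e$ zero. A general $\alpha$ is handled by a countable convex combination of these solutions. The claim about finite solutions follows from the formulas. ∎

### 2.3 Generating Beam Problem Instances

Fix $k\ge3$ distinct rational directions. After a rational linear change of coordinates and a rescaling of the forms, we have

$$\pi_1=x,\qquad \pi_2=y,\qquad \pi_3=x+y,$$

and $\pi_j=x+\kappa_jy$ for all $j\ne2$, with distinct rational $\kappa_j$. The change multiplies areas by a rational constant, which the weights can absorb.

Call an instance *elementary* if one region $T$, the target, has bounds $[1,\infty)$, and every other region has lower bound 0 and upper bound 0, 1 or $\infty$. A region with upper bound 0 is *critical*. In a feasible plan, each fluence vanishes a.e. on the projection of each critical region.

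Take a system in the normal form of Observation 1, with $N$ unknowns, one of which is distinguished as $\beta$. We build an elementary instance from it in five steps.

**Cells.** If $\mu$ is the $i$-th unknown, put $X_\mu=10\cdot3^i$ and $Y_\mu=10\cdot3^{N+i}$. The *cell* $(X,Y,q)$ is the rectangle of points $(X+qs,\,Y+t)$ with $0\le s,t\le1$. Its half $s\le t$ will be part of $T$. Its half $s\ge t$ is a region with upper bound 1. We create

- the cell $(X_\mu,Y_\mu,1)$ for each unknown $\mu$;
- the cell $(X_\mu,Y_\nu,q)$ for each equation $\nu=H_q\mu$;
- the cells $(X_\mu,Y_\lambda,1)$ and $(X_\mu+Y_\lambda-Y_\nu,\;Y_\nu,\;1)$ for each equation $\lambda=\mu+\nu$.

Call $X+Y$ the *anchor* of a cell. All the numbers $X$, $Y$ and $X+Y$ are multiples of 10. By Observation 1 and the uniqueness of balanced ternary expansions, two cells have the same anchor only when they are the two cells of one sum equation. Also, no number $X_\mu+Y_\lambda-Y_\nu$ equals the abscissa of an unknown. In particular, the cells are disjoint.

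We add the square $O=[X_\beta,X_\beta+1]\times[2,3]$ as a region with bounds $[0,\infty)$.

**Teeth.** For each number $X$ that is the left abscissa of a cell, we create the *tooth* $[X-1,X]\times[0,\,1+\max_\mu Y_\mu]$. The target half of each cell is attached to a tooth along its left side. Choose an integer $A$ such that $|\pi_j|\le A-3$ for all $j$ on the cells, the teeth and $O$.

**Spurs and spine.** Let $\kappa=\max_j|\kappa_j|$ and $a_j=A+j(2\kappa+3)$. For each $j\ne2$, we create two adjacent parallelograms in the band $0\le y\le1$. The *spur* is given by $a_j\le\pi_j\le a_j+1$, and the critical region $C_j$ by $a_j+1\le\pi_j\le a_j+2$.

The *spine* is a rectangle in the band $-1\le y\le0$, long enough to run under all the teeth, spurs and regions $C_j$. The target $T$ is the union of the spine, the teeth, the spurs and the target halves of the cells. It is a simple polygon shaped like a comb.

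**Windows.** For each beam we list some open intervals, called its *windows*. The table also gives the fluence that we use there when a solution of the system is known, with $0<t<1$.

| Beam | Window | Fluence |
|---|---|---|
| 1 | $(X_\mu,X_\mu+1)$, for each $\mu$ | $g_1(X_\mu+t)=F_\mu(t)$ |
| 2 | $(Y_\mu,Y_\mu+1)$, for each $\mu$ | $g_2(Y_\mu+t)=1-F_\mu(t)$ |
| 3 | $(Z,Z+2)$ with $Z=X_\mu+Y_\lambda$, for each $\lambda=\mu+\nu$ | $g_3(Z+2t)=F_\nu(t)$ |
| 1 | $(X-1,X)$, for each tooth | 1 |
| 2 | $(-1,0)$ | 1 |
| $j\neq2$ | $(a_j,a_j+1)$ | 1 |

If $\mu=\delta_c$ is an equation, we shorten the two windows of $\mu$ to $(X_\mu,X_\mu+c)$ and $(Y_\mu+c,Y_\mu+1)$. The listed fluences are zero on the parts removed.

Any two forms other than $\pi_2$ differ by at most $2\kappa$ on the band $0\le y\le1$. By the choice of the $a_j$, no ray through a window meets the interior of any $C_j$.

**Screens.** For each beam $j$, consider each maximal interval $I\subseteq[-A,A]$ of positive length that avoids its windows. We add a critical parallelogram whose projection under $\pi_j$ is $I$, and place it far away in the direction of beam $j$. Every other form tends to infinity in absolute value along that direction. So the parallelogram can be made disjoint from all earlier regions, with its interior missed by all rays through windows.

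This completes the instance. Its number of vertices is bounded in terms of $k$ and the numbers of equations and unknowns.

**Lemma 4** *(a) Every solution of the system gives a feasible plan with fluences in $[0,1]$. It is a step plan if the solution is finite.*

*(b) Every feasible plan with $k$ beams, in any directions, uses the $k$ fixed directions and gives a solution of the system.*

*In both cases, $g_1(X_\mu+t)=F_\mu(t)$ for every $\mu$ and a.e. $t\in(0,3)$, and $\int_OD=\int x\,d\beta(x)$.*

**Proof.** (a) Use the fluences of the table, and zero outside the windows. The critical regions get no dose. The spine, the teeth and the spurs get dose at least 1.

On the cell of an unknown $\nu$, or of an equation $\nu=H_q\mu$, the dose is $1+F_\nu(s)-F_\nu(t)$. On the two cells of $\lambda=\mu+\nu$, with $z=(s+t)/2$, the doses are

$$1+F_\mu(s)-F_\lambda(t)+F_\nu(z)\qquad\text{and}\qquad 1-F_\nu(t)+F_\nu(z).$$

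Profiles are nonincreasing and $F_\lambda(z)=F_\mu(z)+F_\nu(z)$. Hence each of these doses is at least 1 when $s<t$ and at most 1 when $s>t$.

(b) For each of the $k$ fixed directions, some edge $e$ in that direction is shared by $T$ and a region $C_j$. (The horizontal edge is shared with the spine.) Suppose that no beam is parallel to $e$. Then, for every beam, the projection of $C_j$ contains a neighborhood of the projection of the midpoint of $e$. So $D=0$ a.e. near that midpoint, contradicting the lower bound on $T$. The plan therefore uses exactly the fixed directions.

The screens force each $g_j$ to vanish a.e. on $[-A,A]$ outside its windows. Only beams 1 and 2 reach the cell of an unknown $\mu$. By Lemma 1, the functions $g_1(X_\mu+t)$ and $1-g_2(Y_\mu+t)$ agree a.e. on $(0,1)$ with one nonincreasing function. Since fluences are nonnegative, this function takes values in $[0,1]$. It is thus the profile of a measure, which we assign to $\mu$. The screens extend the identity $g_1(X_\mu+t)=F_\mu(t)$ to $(0,3)$.

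We now check the three kinds of equations.

- For $\mu=\delta_c$, the shortened windows force $F_\mu=1$ on $(0,c)$ and $F_\mu=0$ on $(c,1)$.
- For $\nu=H_q\mu$, Lemma 1 applied to its cell gives $F_\mu(qt)=F_\nu(t)$ a.e.
- For $\lambda=\mu+\nu$, put $h(z)=g_3(X_\mu+Y_\lambda+2z)$. By Fubini's theorem, for a.e. $z$ the bounds hold a.e. along the segment $s+t=2z$ of each of its two cells. Take such a $z$ at which the three profiles are continuous, and let $(s,t)$ approach $(z,z)$ from both sides. The first cell gives $h(z)=F_\lambda(z)-F_\mu(z)$, and the second gives $h(z)=F_\nu(z)$.

Finally, in both (a) and (b), only beam 1 reaches $O$. Hence $\int_OD=\int_0^1F_\beta(t)\,dt=\int x\,d\beta(x)$. ∎

If the regions are required to tile a box, the gaps can be triangulated and given bounds $[0,\infty)$. Combining Lemmas 3 and 4 yields our main result.

**Theorem 1** *Fix $k\ge3$. Consider either B1 with any fixed $k$ distinct rational directions, or B2. There is a constant $n_0$ such that the following hold for elementary planar instances with at most $n_0$ vertices.*

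*(a) Feasibility is $\Pi^0_1$-hard. Moreover, no algorithm distinguishes the instances that have a feasible step plan from those that have no feasible plan at all.*

*(b) Among instances with a feasible step plan, the least number of breakpoints in such a plan is not bounded by any computable function of the input length.*

*(c) No algorithm distinguishes $\mathrm{OPT}=0$ from $\mathrm{OPT}=1$, even when it is given a feasible step plan. If all regions other than $T$ must have positive weight, no algorithm approximates OPT within any constant factor.*

*(d) There is a feasible instance with weights in $\{0,1\}$ for which OPT is not a computable real number.*

**Proof.** Given an input $a$, add the equation $\alpha+\beta=\delta_{2^{-a}}$ to the machine system and apply Lemma 4. The number of equations does not depend on $a$, so $n$ is bounded. Lemma 3 gives three facts:

- there is always a finite solution with $\alpha=0$;
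- if $a\in\mathrm{Rej}$, then every solution has $\beta=\delta_{2^{-a}}$;
- if $a\notin\mathrm{Rej}$, then some solution has $\beta=0$, and it can be taken finite if $a\in\mathrm{Acc}$.

(a) Make $O$ critical, which amounts to requiring $\beta=0$. The instance is then feasible exactly when $a\notin\mathrm{Rej}$, and it has a feasible step plan when $a\in\mathrm{Acc}$.

(b) Use the same instances, with $a\in\mathrm{Acc}$. An accepting run repeats no configuration. By Lemma 3(a), each of its configurations produces a different jump of $g_1$ in every feasible plan. A computable bound on the number of breakpoints would bound the lengths of accepting runs. This would make Acc decidable, contradicting inseparability.

(c) Leave $O$ without an upper bound. Give it weight $2^a$, and give all other regions weight 0. The solution with $\alpha=0$ supplies a feasible step plan. We have $\mathrm{OPT}=1$ if $a\in\mathrm{Rej}$, and $\mathrm{OPT}=0$ otherwise.

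For positive weights, give $O$ weight $2^aW$ and the other regions except $T$ weight 1. Then $\mathrm{OPT}\ge W$ if $a\in\mathrm{Rej}$. Otherwise OPT is at most $k$ times the total area. Since $W$ is arbitrary, no constant factor is achievable.

(d) Add instead the following equations to the machine system:

$$\theta=\theta'+\theta'',\qquad 2\theta'=\delta_1,\qquad 2\theta''=H_2\theta,\qquad \alpha+\beta=\theta .$$

Iterating $\theta=\frac12\delta_1+\frac12H_2\theta$ shows that $\theta=\sum_{a\ge0}2^{-a-1}\delta_{2^{-a}}$. Give $O$ weight 1 and all other regions weight 0. By Lemma 3(b), $\beta$ must contain the atoms of $\theta$ at rejected inputs, and it need not contain anything else. Therefore

$$\mathrm{OPT}=\frac12\sum_{a\in\mathrm{Rej}}4^{-a}.$$

The base-4 digits of $2\,\mathrm{OPT}$ are all 0 or 1, so they can be read from sufficiently accurate approximations. Computing OPT would thus decide Rej. ∎

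By part (a), the undecidability does not depend on admitting irregular fluences. It holds for every class of plans that contains the step plans.

## 3 The 3-D Case

In 3-D, the regions are polyhedra, and a fluence is a measurable function on the two-dimensional family of lines in a given direction. Take an instance from Section 2.3 and replace each region $R_i$ by the prism $R_i\times[0,1]$. Add a critical *lid* $K\times[1,2]$, where $K$ is a rectangle containing the planar instance in its interior.

The directions are again forced. Let $e$ be one of the edges shared by $T$ and some $C_j$, and let $p$ be the point at height 1 above its midpoint. Near $p$, the target is a right-angled wedge whose edge is parallel to $e$. The rest of a neighborhood of $p$ is covered by the lid and the prism over $C_j$. Any line through $p$ that is not parallel to $e$ enters the interior of this critical set, and so do all nearby parallel lines. If no beam were parallel to $e$, the dose would vanish a.e. near $p$. Hence the $k$ beams are horizontal and have the fixed directions.

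By Fubini's theorem, almost every horizontal slice of a feasible plan at a height in $(0,1)$ is a feasible planar plan. The total cost is the average of the costs of these slices. Conversely, a feasible planar plan can be repeated at all heights in $(0,1)$, with zero fluence elsewhere. Feasibility and OPT are therefore unchanged.

**Corollary 1** *Fix $k\ge3$ in 3-D, with the directions either free or prescribed as distinct rational horizontal directions. Then feasibility is undecidable, $\mathrm{OPT}=0$ cannot be distinguished from $\mathrm{OPT}=1$, and some instance has an uncomputable optimum.*

## 4 The Case of Relaxed Dose Bounds

We return to B1 in the plane, with any number $k$ of beams, and show that a positive dose tolerance makes discretization valid. Let $B$ be the input length.

If all lower bounds are zero, the zero plan is optimal. Otherwise we normalize the largest lower bound to 1. Replacing $g_j$ by $\min(g_j,1)$ preserves feasibility and does not increase the cost, so we assume $0\le g_j\le1$.

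Ordinary smoothing mixes the doses on the two sides of an edge, and can violate a bound by a constant however fine the scale. We instead average over a long range of scales with the measure $d\rho/\rho$. This measure is almost invariant under dilation, as in Følner's condition [6], so one averaging rule can imitate motion along every edge at once. A second average, over nested grids, deals with exceptional points in the manner of the shifting technique [8].

### 4.1 Averaging a Plan

Triangulate the regions, and rescale so that the vertices and the forms $\pi_j$ are integral. Let $\Phi$ consist of the forms $\pi_j$ and one integral form for each edge direction that is not a beam direction. Each edge then lies on a line $\varphi=c$ with $\varphi\in\Phi$ and $c\in\mathbb Z$. In this section, put $N=|\Phi|$. Let $Q$ be twice the product of $|\det(\varphi,\psi)|$ over all pairs of distinct forms in $\Phi$.

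The kernels of the forms in $\Phi$ cut the plane into open cones. Let $V$ contain one integer vector from each cone. For each form of $\Phi$ that is not a beam form, let $V$ also contain two opposite nonzero integer vectors of its kernel. We can choose $V$ and $\Gamma\ge2$, with $\log\Gamma=\mathrm{poly}(B)$, so that:

- $|\pi_j(v)|\ge1$ and $|\varphi(v)|\le\Gamma$ for all $v\in V$, all $j$ and all $\varphi\in\Phi$;
- if two distinct forms of $\Phi$ have absolute value at most 1 at a vector $z$, then $\|z\|_\infty\le\Gamma$ and $|\varphi(z)|\le\Gamma$ for all $\varphi\in\Phi$.

Given $0<\epsilon<1$, put $M=\lceil3k/\epsilon\rceil$ and $\Lambda=3k(2N+1)(\ln\Gamma)/\epsilon$. Take $r>0$ with $2\Gamma r<Q^{-M-1}$, and put $r_0=re^{-\Lambda}$.

For a *level* $i\in\{1,\dots,M\}$, a *scale* $\rho\in[r_0,r]$ and $x\notin Q^{-M}\mathbb Z$, define

$$G_j^i(x,\rho)=\begin{cases}g_j\big(x+\rho\,\mathrm{sgn}(x-b)\big)&\text{if }|x-b|\le\rho\text{ for some }b\in Q^{-i}\mathbb Z,\\[2pt] \frac12\big(g_j(x+\rho)+g_j(x-\rho)\big)&\text{otherwise.}\end{cases}$$

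Thus we look in both directions unless a grid point is close, in which case we look away from it. The averaged fluence is

$$\tilde g_j(x)=\frac1{M\Lambda}\sum_{i=1}^M\int_{r_0}^rG^i_j(x,\rho)\,\frac{d\rho}\rho\ \in[0,1].$$

**Lemma 5** *If the plan $(g_j)$ is feasible, then the plan $(\tilde g_j)$ satisfies every dose bound a.e. to within $2\epsilon/3$.*

**Proof.** Let $p$ be interior to a triangle $\Delta$ with bounds $[\ell,u]$. We may assume $u\le k$. Excluding a null set of points $p$, we may also assume that $p$ lies on no rational line, and that the bounds hold a.e. on $\Delta\cap(p+\mathbb Rv)$ for every $v\in V$.

Let $\mathcal L_i$ consist of the lines supporting the edges and the lines $\pi_j=b$ with $b\in Q^{-i}\mathbb Z$. By Cramer's rule, two crossing lines of $\mathcal L_i$ meet in a point of $Q^{-i-1}\mathbb Z^2$. Call such a crossing point $o$ *bad at level $i$* if $\pi_j(o)\notin Q^{-i}\mathbb Z$ for some $j$. All its projections lie in $Q^{-i-1}\mathbb Z$, so it is not bad at any later level. Each point is therefore bad at no more than one level.

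The *gap* of a line $\varphi=c$ is $|\varphi(p)-c|$. By the choice of $r$, each form has at most one line in $\mathcal L_M$ with gap at most $\Gamma r$. Any two lines of $\mathcal L_M$ with gaps at most $r$ meet in a point of $Q^{-M-1}\mathbb Z^2$ within $\ell_\infty$-distance $\Gamma r$ of $p$. There is at most one such point, which we call $o$. If $o$ exists and is bad at some level, we discard that level.

Fix a remaining level $i$. Call a scale $\rho$ *clean* if no line of $\mathcal L_i$ has its gap in $(\rho,\Gamma\rho]$, and call a line of $\mathcal L_i$ *near* if its gap is at most $\rho$. The scales that are not clean have total measure at most $N\ln\Gamma$ under $d\rho/\rho$. The clean scales form at most $N+1$ intervals, and the set of near lines is constant on each.

For each such interval $I$, we choose $v_+,v_-\in V$ as follows.

1. If no line is near, take them from two opposite cones.
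2. If exactly one line is near and it is not parallel to a beam, take the two opposite vectors along it.
3. If exactly one line is near and it is parallel to a beam, take them from the two cones that border its direction and point to the side containing $p$.
4. If at least two lines are near, they pass through $o$. Since $o$ is not bad, all $k$ beam lines through $o$ belong to $\mathcal L_i$. Their gaps are at most $\Gamma\rho$, so they are near because $\rho$ is clean. Take $v_+=v_-$ from the cone containing $p-o$.

In every case, moving from $p$ to $p+\rho v_\pm$ does not approach any near line, and cannot reach a line whose gap exceeds $\Gamma\rho$. Hence $p+\rho v_\pm\in\Delta$, and for a.e. $\rho\in I$,

$$\ell\le\tfrac12\big(D(p+\rho v_+)+D(p+\rho v_-)\big)\le u. \tag{2}$$

The signs also match the definition of $G_j^i$. If a line of beam $j$ is near, both $\pi_j(v_+)$ and $\pi_j(v_-)$ point away from it. If none is near, they have opposite signs.

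In the integral $\int_Ig_j(\pi_j(p)+\rho\,\pi_j(v_\pm))\,d\rho/\rho$, replace $\pi_j(v_\pm)$ by its sign. This amounts to shifting the range of $\ln\rho$ by at most $\ln\Gamma$, so it changes the integral by at most $\ln\Gamma$. Consequently, the integral over $I$ of the middle term of (2) is within $k\ln\Gamma$ of

$$\int_I\sum_jG_j^i(\pi_j(p),\rho)\,\frac{d\rho}{\rho}.$$

At the discarded level and at scales that are not clean, the sum $\sum_jG^i_j$ is within $k$ of $[\ell,u]$. The averaged dose at $p$ is therefore within

$$\frac kM+\frac{k(N+1)\ln\Gamma+kN\ln\Gamma}{\Lambda}\le\frac{2\epsilon}3$$

of $[\ell,u]$. ∎

### 4.2 Generating a Linear Program

The cost of a plan is $\sum_j\int g_jS_j$, where $S_j(t)$ is a fixed multiple of the weighted length of the ray $\pi_j=t$. The function $S_j$ is piecewise linear. There is a number $C=2^{\mathrm{poly}(B)}$ that bounds its maximum and its total variation, and such that $S_j$ vanishes outside $[-C,C]$.

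The first case in the definition of $G^i_j$ applies on a subset of $[-C,C]$ of length $O(CQ^Mr)$. Translating $g_j$ by at most $r$ changes its cost by at most $Cr$. So averaging changes the total cost by $O(kC^2Q^Mr)$. We choose $r=2^{-\mathrm{poly}(B)/\epsilon}$ small enough to make this at most $\epsilon/2$.

Next we show that $\tilde g_j$ is Lipschitz between consecutive points of $Q^{-M}\mathbb Z$. Let $b$ be a point of $Q^{-i}\mathbb Z$ nearest to $x$, and let $d$ be the point of $[r_0,r]$ nearest to $|x-b|$. The integral at level $i$ equals

$$\frac12\int_{r_0}^r\big(g_j(x+\rho)+g_j(x-\rho)\big)\frac{d\rho}\rho+\frac{\mathrm{sgn}(x-b)}2\int_d^r\big(g_j(x+\rho)-g_j(x-\rho)\big)\frac{d\rho}\rho .$$

For $r_0\le d\le r$, an integral $\int_d^rg_j(x\pm\rho)\,d\rho/\rho$ is $(2/r_0)$-Lipschitz in $x$, because its kernel has total variation at most $2/r_0$. It is also $(1/r_0)$-Lipschitz in $d$. Between grid points, the sign changes only where $d=r$. Thus $\tilde g_j$ is $(5/r_0)$-Lipschitz there.

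Refine $Q^{-M}\mathbb Z$ to a uniform grid of width $h$, and replace $\tilde g_j$ on each grid interval by its value at the midpoint. For a suitable $h=2^{-\mathrm{poly}(B)/\epsilon}$, this changes the dose by at most $\epsilon/3$ and the cost by at most $\epsilon/2$.

The grid depends only on the instance and on $\epsilon$. We can therefore write a linear program with one variable in $[0,1]$ for each beam and each grid interval meeting $[-C,C]$. On each two-dimensional face of the overlay of the grid lines with the regions, it imposes the dose bounds relaxed by $\epsilon$. Its objective is the cost. Every feasible plan yields a solution of this program whose cost is larger by at most $\epsilon$. Solving the program proves the next theorem.

**Theorem 2** *Consider B1 in the plane, with any number of beams, input length $B$, and largest lower bound 1. Let $1/\epsilon\ge2$ be an integer. In time $2^{\mathrm{poly}(B)/\epsilon}$, one can either report correctly that no feasible plan exists, or find a step plan with fluences in $[0,1]$ that violates no dose bound by more than $\epsilon$ and costs at most $\mathrm{OPT}+\epsilon$.*

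Run this algorithm for $\epsilon=1/2,1/3,\dots$, and suppose that it never reports infeasibility. A subsequence of the resulting fluences converges in the weak-* topology of $L^\infty$. The integral of the dose over any measurable subset of a region converges along this subsequence. Hence the limit is a feasible plan, and its cost is the limit of the costs. If $c_\epsilon$ denotes the cost returned for $\epsilon$, then $c_\epsilon-\epsilon\le\mathrm{OPT}$, and the supremum of these numbers is OPT.

**Corollary 2** *For B1 in the plane, infeasibility is semidecidable. For a feasible instance, OPT is the supremum of a computable sequence of rationals. In particular, feasibility is $\Pi_1^0$-complete for every $k\ge3$.*

For the instance of Theorem 1(d), the numbers $c_\epsilon$ converge to OPT, but there is no computable bound on their error that tends to zero.

## 5 The Two-Beam Case

With two beams, the dose bounds become difference constraints, and feasibility becomes a reachability question on the line. We first show that the reachable sets have a finite description.

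### 5.1 A Reachability Approach

Let $E\subset\mathbb R^2$ be a finite union of open triangles with rational vertices. Regard each $(x,y)\in E$ as an arc from $x$ to $y$. Write $E(X)$ for the set of heads of arcs with tails in $X$. Write $E^*(X)$ for the set of points reachable from $X$ by zero or more arcs.

**Lemma 6** *(a) For every set $X$, the set $E(X)$ is open and has countable boundary.*

*(b) If $J$ is a finite union of bounded open intervals with rational endpoints, then so is $E^*(J)$.*

**Proof.** A *germ* is a point of $\mathbb R$ together with one of its two sides. It is *mixed* for a set $W$ if every open interval abutting the point on that side meets both $W$ and its complement.

Let $W=J\cup E(X)$, where $J$ may be empty. Suppose that a germ $\gamma$ is mixed for $W$, and say that it is the right side of $c$. Then $J$ misses some interval $(c,c+\eta)$. So there are a triangle $\Delta$ of $E$ and points $(x_i,y_i)\in\Delta$ with $x_i\in X$, $y_i\downarrow c$ and $x_i\to c'$.

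The vertical slice of $\Delta$ at $x_i$ is an interval in $W$ containing $y_i$. Points outside $W$ accumulate at $c$ from the right. Hence these slices have left endpoints greater than $c$ and shrink to $c$. This is possible only if $(c',c)$ is the unique leftmost or unique rightmost vertex of $\Delta$. We obtain a germ $\gamma'$ at $c'$ and numbers $0<a<b$ with the following property:

(∗) The set $X$ accumulates at $\gamma'$. For all small $d$, the point at distance $d$ in $\gamma'$ has arcs to all points at distances in $(ad,bd)$ in $\gamma$.

(a) The set $E(X)$ is a union of open slices. By the argument above, its mixed germs occur only at the finitely many ordinates of vertices. Every other boundary point is isolated in the boundary, so the boundary is countable.

(b) Take $X=W=E^*(J)$, and suppose that $\gamma$ is mixed. Then $\gamma'$ is mixed too. Indeed, $W$ accumulates at $\gamma'$, and if $W$ contained an interval abutting $\gamma'$, then by (∗) it would contain one abutting $\gamma$.

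There are finitely many mixed germs, so repeating this step produces a cycle. Composing (∗) around the cycle gives a mixed germ and numbers $0<a<b$ and $r>0$ with this property: if $W$ contains the point at distance $d<r$ in the germ, then it contains all points at distances in $(ad,bd)$. There are two cases.

- If $a<1$, put $b'=\min(b,1)$. Then $W$ contains the distances in $(a^td,\,b'^td)$ for every integer $t\ge1$. Consecutive intervals overlap for large $t$, so $W$ contains all small distances.
- If $a\ge1$, then $W$ contains the distances in $(a^td,\,b^td)\cap(0,r)$. The intervals $(a^td,\,b^td)$ overlap consecutively for $t\ge t_0$, where $t_0$ does not depend on $d$. So $W$ contains the distances in $(a^{t_0}d,\,r)$, and $d$ can be arbitrarily small.

Both cases contradict the germ being mixed. Hence the bounded open set $W$ has no mixed germs. By compactness, it is a union of finitely many open intervals, say $K$ of them.

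The set $W$ is the smallest union of at most $K$ open intervals that contains $J$ and is closed under arcs. This defines its endpoints by a first-order formula of linear real arithmetic with rational coefficients. By quantifier elimination, the endpoints are rational. ∎

### 5.2 Computing a Step Plan

Take $\pi_1=x$ and $\pi_2=y$, and triangulate the regions. Let them lie in $(-A,A)^2$, with $A$ an integer. Scale the finite dose bounds to integers, and let $U$ be the largest lower bound. As before, we may assume $0\le g_j\le U$.

**Lemma 7** *For every feasible two-beam plan and every $\epsilon>0$, there is a feasible step plan in the same directions whose cost is larger by at most $\epsilon$.*

**Proof.** Put $f=g_1$ and $h=U-g_2$. On a triangle with bounds $[\ell,u]$, the constraint is

$$\ell-U\le f(x)-h(y)\le u-U .$$

Replace $f$ and $h$ by $\lfloor f+\xi\rfloor$ and $\lfloor h+\xi\rfloor$, with $\xi$ uniform in $[0,1)$. This standard rounding preserves the constraints and the expected cost. We may therefore assume that $f$ and $h$ are integer-valued.

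Place $2(U+2)$ separated integer translates of $(-A,A)$ on a line. Label them $(f,i)$ and $(h,i)$, for *levels* $i=0,\dots,U+1$. A point $x$ of the copy $(f,i)$ stands for the statement $f(x)\ge i$, and likewise for $h$. Let $Z$ be the set of true statements.

For each $(x,y)$ interior to a triangle, and each $i\le U$, introduce arcs for the implications

$$h(y)\ge i\ \Rightarrow\ f(x)\ge i+\ell-U,\qquad\qquad f(x)\ge i\ \Rightarrow\ h(y)\ge i-u+U .$$

Levels below 0 are replaced by 0, and levels above $U+1$ by $U+1$. The second implication is omitted if $u=\infty$. The arcs form a set $E$ as in Lemma 6, and the arcs that leave $Z$ form a null set.

Let $Z_1$ and $Z_0$ be the sets of Lebesgue density points of $Z$ and of its complement within the copies. Together they cover the copies up to a null set. No arc goes from $Z_1$ to $Z_0$, because $E$ is open. No longer path does either, since its interior points could be perturbed into $Z_1\cup Z_0$.

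Let $P$ be the set of points from which $Z_0$ can be reached by at least one arc. It misses $Z_1$. By Lemma 6(a) applied to the reversed arcs, its boundary is countable. Hence almost all of $Z$ lies in the interior of the complement of $P$.

For any $\eta>0$, we can thus choose a finite union $J$ of rational open intervals in the copies that misses $P$ and differs from $Z$ in measure less than $\eta$. We can also require that $J$ contain both copies of level 0 and miss both copies of level $U+1$.

Put $Z'=E^*(J)$. By Lemma 6(b), it is a finite union of rational intervals. Since $J$ misses $P$, the points added to $J$ avoid $Z_0$. So $Z'$ still misses level $U+1$, and still differs from $Z$ in measure less than $\eta$.

Let $f'(x)$ be the highest level $i$ such that the point $x$ of the copy $(f,i)$ is in $Z'$, and define $h'$ in the same way. These are step functions with values in $\{0,\dots,U\}$. They satisfy the constraints because $Z'$ is closed under arcs. They differ from $f$ and $h$ on sets of measure less than $\eta$, so the change in cost tends to zero with $\eta$. ∎

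Feasibility and cost can be computed exactly for any given step plan. We enumerate all step plans, and in parallel run the procedure of Corollary 2. If the instance is infeasible, that procedure eventually says so. Otherwise, by Lemma 7, the enumeration finds feasible step plans whose costs approach OPT from above, while Corollary 2 supplies lower bounds that approach OPT. We stop when the two are within $\epsilon$. This establishes our last result, for which we claim no bound on the running time.

**Theorem 3** *For B1 in the plane with two beams, feasibility is decidable. Given a feasible instance and a rational $\epsilon>0$, one can compute a step plan that satisfies all dose bounds exactly and costs at most $\mathrm{OPT}+\epsilon$.*
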